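# Sample Size Thresholds for Sparse Saliency Maps: $d$ for Adversarial Training, $d^2$ for Natural Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained against $\ell_\infty$-attacks have visibly sparser input gradients than naturally trained ones. We prove such a separation for overparameterized two-layer networks with weight decay, trained on $n$ samples in dimension $d$. The label may depend in any way on an object that occupies a fixed number of pixels, and all pixels carry Gaussian noise. Natural training leaves a gradient of size $n^{-1/2}$ on a typical background pixel, so the background dominates the saliency map until $n\approx d^2$. No rotation-equivariant learner, of any depth, does better. Adversarial training with budget $\varepsilon$ lowers this noise level to $1/(\varepsilon n)$. If the ReLU is smoothed by an arbitrarily small amount, the saliency map becomes sparse at $n\approx d$. Both thresholds are sharp up to logarithms, as is the budget $\varepsilon\approx n^{-1/2}$ at which the effect begins. Without smoothing, $d^{3/2+o(1)}$ samples suffice. The main step constructs a single attack that cancels the spurious correlations between background and labels for all neurons at once.

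## 1 Introduction

A gradient saliency map displays $\nabla f(x)$, the sensitivity of a classifier $f$ to each pixel of an image $x$. After natural training this map usually looks like noise. After the adversarial training of Madry et al. (2018) it concentrates on the object (Tsipras et al., 2019; Chalasani et al., 2020).

Lunk, Krasnopolsky, Garreau and Bungert (2026) proposed a variational explanation for two-layer ReLU networks with weight decay. They fix the dimension, let the sample size grow, and send the budget to zero. Minimizers of a total variation form of adversarial training then converge, along subsequences, to a Bayes classifier that minimizes $\mathbb E\|\nabla f\|_1$ plus a Barron semi-norm. Sparsity is inferred from the presence of the $\ell_1$-norm.

This leaves open when the map of an adversarially trained network actually is sparse, and whether natural training would have done worse. A limit in fixed dimension can hide the answer. With enough data, both methods learn to ignore an irrelevant pixel. But a saliency map has $d$ entries, and small errors on all of them can outweigh the object.

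We therefore let $n$ and $d$ grow together and ask how many samples a sparse map requires. We keep the two-layer networks and the weight decay of Lunk et al., and use the original adversarial objective with the cross-entropy loss. The paper makes three contributions.

- **Theorem 1** locates the thresholds. Natural training needs about $d^2$ samples. Adversarial training of slightly smoothed networks needs about $d$, below which the trained network is asymptotically constant on test data. For the exact ReLU, the exponent lies between $1$ and $3/2$.
- **Theorem 2** bounds the $\ell_1$-mass of the background gradient by about $d/(\varepsilon n)$, at clean test inputs and for every minimizer. It also shows that budgets below $n^{-1/2}$ leave this mass at $d/\sqrt n$.
- **Theorem 3** extends the $d^2$ lower bound to all rotation-equivariant methods, including $\ell_2$-adversarial training.

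## 2 Setting

**Data.** Fix $s\ge1$ and the law of a pair $(A,Y)\in\mathbb R^s\times\{\pm1\}$ with $A$ bounded. The observed image is
$$X=(A,0)+G\in\mathbb R^d,\qquad G\sim\mathcal N(0,I_d)\text{ independent of }(A,Y).$$
We write $X=(U,Z)$, with object pixels $U\in\mathbb R^s$ and background pixels $Z\in\mathbb R^{d-s}$. Nothing is assumed about the form of the dependence between $A$ and $Y$. The learner receives $n$ independent samples $(X_i,Y_i)$ and is not told which pixels belong to the object.

**Two-Layer Networks.** For $\tau\in[0,1]$ and $\xi\sim\mathcal N(0,I_d)$, let
$$f_\theta(x)=b_0+\sum_{j=1}^m a_j\,\mathbb E_\xi\big(w_j\cdot(x+\tau\xi)+b_j\big)_+,\qquad R_{WD}(\theta)=\frac12\sum_{j=1}^m\big(a_j^2+|w_j|^2\big),$$
where $|\cdot|$ is the Euclidean norm. For $\tau=0$ these are the networks of Lunk et al. For $\tau>0$ the corner of the ReLU is rounded at scale $\tau$, and $\nabla f_\theta$ is the SmoothGrad map (Smilkov et al., 2017) of the underlying ReLU network. The width is any number $m\ge n$.

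**Adversarial Training.** With $\ell(t)=\log(1+e^{-t})$, the objective is
$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\max_{\|\delta\|_\infty\le\varepsilon}\ell\big(Y_if_\theta(X_i+\delta)\big)+\lambda R_{WD}(\theta).$$
Natural training is the case $\varepsilon=0$. A *trained network* is any $f_n=f_{\theta_n}$ with $\mathcal L_n(\theta_n)\le\inf\mathcal L_n+n^{-2}$.

**Sparsity.** We split the total variation of $f$ at a fresh clean input into two parts:
$$\mathrm{TV}_{\rm obj}(f)=\mathbb E_X\|\nabla_uf(X)\|_1,\qquad \mathrm{TV}_{\rm bg}(f)=\mathbb E_X\|\nabla_zf(X)\|_1 .$$
The saliency maps of $(f_n)$ are *asymptotically sparse* if $\mathrm{TV}_{\rm bg}(f_n)\to0$ in probability and $\mathbb P(\mathrm{TV}_{\rm obj}(f_n)\ge c)\to1$ for some $c>0$. Such maps do not vanish, and they approach $s$-sparse maps with the correct support.

**Conventions.** Throughout, $d,n\to\infty$ with $n$ at most a fixed power of $d$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for probability tending to one. The parameters $\lambda$ and $\tau$ are fixed, while $\varepsilon$ may depend on $d$. Positive constants $c,C$ may depend on the fixed quantities, but not on $d,n,m,\varepsilon$.

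## 3 Main result

We only need to exclude problems for which the best classifier is constant. Let $H$ be the binary entropy. Then $H_Y=H(\mathbb P(Y=1))$ is the risk of the best constant.

**Assumption 1.** We have $\lambda>0$ and $0\le\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0\in(0,1/20]$. Some network $h_\theta$ on $\mathbb R^s$ satisfies
$$\mathbb E\max_{\|\delta\|_\infty\le\varepsilon_0}\ell\big(Yh_\theta(U+\delta)\big)+\lambda R_{WD}(\theta)<H_Y .$$

This holds for all small $\lambda$ and $\varepsilon_0$ whenever $A$ and $Y$ are dependent. Indeed, by the Cramér–Wold theorem some neuron is then correlated with $Y$, and adding a small multiple of it improves on the best constant.

A possibly randomized method that turns a training set $D$ and an input $x$ into a map $S(D,x)\in\mathbb R^d$ is *equivariant* if $S(OD,Ox)$ has the law of $OS(D,x)$ for every orthogonal matrix $O$. For $\varepsilon=0$ the set of trained networks rotates with the data. We break ties in it so that $\nabla f_n(x)$ is equivariant.

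**Theorem 1.** *Let Assumption 1 hold.*

1. *For natural training, the saliency maps are asymptotically sparse if $n\gg d^2\log d$. They are not if $n\ll d^2$.*
2. *Let $\tau>0$ and fix $\varepsilon>0$. The maps are asymptotically sparse if $n\gg d(\log d)^{1+s/2}$. They are not if $n\ll d$.*
3. *Let $\tau=0$ and $\varepsilon=d^{-1/2}$. The maps are asymptotically sparse if $n\ge d^{3/2+\kappa}$ for some $\kappa>0$. They are not if $n\ll d$.*

The thresholds come from estimates on the size of the background gradient.

**Theorem 2.** *Let Assumption 1 hold and let $n\gg d\log d$. Each of the following holds w.h.p., simultaneously for all trained networks.*

*(a) If $\tau>0$ and $\varepsilon>0$, then*
$$\sup_{x\in\mathbb R^d}\|\nabla_zf_n(x)\|_1\le C(\log d)^{1+s/2}\,\frac{d}{\varepsilon n}.$$

*(b) If $\tau=0$, $0<\varepsilon\le d^{-1/2}$ and $n\le d^2\log^2d$, then*
$$\mathrm{TV}_{\rm bg}(f_n)\le d^{o(1)}\,\frac{d}{\varepsilon n}.$$

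*(c) If $\tau>0$, $0\le\varepsilon\ll n^{-1/2}$ and $n\ge d^{1+\kappa}$ for some $\kappa>0$, then*
$$\frac{c}{(\log d)^{2+s/2}}\,\frac d{\sqrt n}\le \mathrm{TV}_{\rm bg}(f_n)\le C\sqrt{\log d}\,\frac d{\sqrt n}.$$

Part (c) needs no tie-breaking convention. The next result shows that the level $d/\sqrt n$ cannot be lowered by tuning natural training.

**Theorem 3.** *Let $S=(S_u,S_z)$ be the output of any equivariant method at a fresh input $X$. For every $K\ge1$,*
$$\mathbb P\big(\|S_z\|_1<K|S_u|\big)\le CK^2\,\frac{n+d}{d^2},$$
*where $C$ depends only on $s$ and $\mathbb E|A|^2$.*

Theorem 3 applies to networks of any depth with a fully connected first layer, trained by stochastic gradient descent from an isotropic Gaussian initialization. It allows any weight decay, early stopping and $\ell_2$-adversarial training.

**Connection to Observed Saliency Maps.** Consider the window $n=d^\beta$ with $1<\beta<2$. Natural training does learn there: its logit depends on the object, and its background gradient vanishes in the Euclidean norm (Proposition 5.1). Yet whenever its saliency map is nonzero, a fraction $1-o(1)$ of the $\ell_1$-mass lies on the background, w.h.p., in a uniformly random direction. For smoothed networks and the same data, any fixed budget in $(0,\varepsilon_0]$ removes this mass.

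The adversary cannot erase the background of a single image, since $\varepsilon$ is far below the noise level. It acts on all training images together. This becomes possible once $\varepsilon$ exceeds the sampling error $n^{-1/2}$. Lunk et al. assume $\varepsilon\gg\sqrt{\log n/n}$ for their generalization bounds. Parts (a) and (c) show that, up to logarithms, this is also where adversarial training starts to clean the saliency map.

**Limitations and Extensions.**

*The exact ReLU.* We do not determine the optimal exponent for $\tau=0$. We prove that it lies in $[1,3/2]$, which already separates it from natural training. The proof of (a) bounds the weights, so its conclusion persists if the smoothing is used during training and removed afterwards.

*The data.* The object size $s$ is fixed, and the background is independent of object and label. The proof of (a) works for arbitrary deterministic pairs $(U_i,Y_i)$ with $|U_i|\le C\sqrt{\log d}$.

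*Optimization.* Theorems 1 and 2 concern near-global minimizers and say nothing about training time. Convolutional networks and coordinatewise optimizers are not equivariant, so Theorem 3 does not cover them.

## 4 Related Work

**Robustness and Saliency.** Etmann et al. (2019), Chalasani et al. (2020) and Bhusal et al. (2026) explain properties of robust gradients mainly through linear models. Shah et al. (2021) analyze input gradients of two-layer max-margin classifiers, with the adversarial case resting on a conjecture. Allen-Zhu and Li (2021) are closest in spirit. In a sparse coding model, they show that gradient descent accumulates a dense component in the weights and that adversarial training removes it. Our results concern the sampling error of all minimizers, allow arbitrary label rules, and identify sample size thresholds.

**Variable Selection.** In linear regression, $\ell_\infty$-adversarial training resembles the Lasso and has guarantees with logarithmic dependence on $d$ (Ribeiro et al., 2023; Xie and Huo, 2024). Proposition 5.2 shows that this dependence is lost in overparameterized networks. Variable selection results for networks typically put a sparsity penalty on the weights (Bach, 2017; Dinh and Ho, 2020). Here the only penalty is rotation invariant.

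**Techniques.** We use the convex formulation of wide networks (Bach, 2017) and the primal–dual witness method (Wainwright, 2009). Lemma C.1 is a variant of the leverage score reduction of Cohen et al. (2015). Lower bounds from rotation invariance go back to Ng (2004), who showed that $\Omega(d)$ samples are needed for prediction; see also Li et al. (2021). Theorem 3 combines that idea with Fano's method.

## 5 Sketch of Proof

We first solve an *oracle problem*, in which the network sees only the object pixels. Its dual solution assigns each sample a weight and a randomized attack on the object. Neither depends on the background.

Now tilt a unit neuron towards a background direction $v$. This costs about $\lambda|v|^2/2$ in weight decay. To first order, it gains
$$v\cdot\frac1n\sum_i\gamma_iZ_i,$$
where $\gamma_i\in[-1,1]$ combines the label, the dual weight and the neuron's activation at sample $i$. Each coordinate of this average has size $n^{-1/2}$. This is the noise of natural training.

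The adversary may replace $Z_i$ by $Z_i+\delta_i$. For $\tau>0$, the vectors $\gamma$ of all neurons lie very close to one subspace of $\mathbb R^n$ of polylogarithmic dimension. We project this subspace out of each background pixel. After about $\varepsilon^{-2}$ samples of high leverage are set aside, the projection changes no entry by more than $\varepsilon$. The samples set aside leave a residual of about $1/(\varepsilon n)$ per pixel.

Besides Theorems 2 and 3, we need two propositions. The first holds for every budget.

**Proposition 5.1.** *Let Assumption 1 hold and let $n\gg d\log d$. W.h.p., every trained network satisfies*
$$\sup_x|\nabla_zf_n(x)|^2\le C\Big(\frac{d\log d}n+\sqrt{\frac{\log d}n}\Big)\qquad\text{and}\qquad \mathrm{TV}_{\rm obj}(f_n)\ge c.$$

The second says that with few samples it is cheaper to memorize the backgrounds robustly than to learn the object.

**Proposition 5.2.** *If $n\ll d$ and $\varepsilon\le1/20$, then $\sup_x|\nabla f_n(x)|\to0$ in probability.*

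**Proof of Theorem 1.** Proposition 5.1 gives the lower bound on $\mathrm{TV}_{\rm obj}$ in all three positive statements. Since $\|\cdot\|_1\le\sqrt d\,|\cdot|$, it also gives $\mathrm{TV}_{\rm bg}\to0$ whenever $n\gg d^2\log d$. The remaining positive cases follow from Theorem 2(a) and (b).

If $n\ll d$, then $\mathrm{TV}_{\rm obj}(f_n)\to0$ by Proposition 5.2.

Finally, suppose that natural training is asymptotically sparse with $n\ll d^2$. We have $|\nabla f_n|\le R_{WD}(\theta_n)\le1/\lambda$. The lower bound on $\mathrm{TV}_{\rm obj}$ therefore gives $|\nabla_uf_n(X)|\ge c$ with probability at least $c$. Theorem 3 with $K=1$ yields $\|\nabla_zf_n(X)\|_1\ge c$ with probability at least $c-o(1)$. This contradicts $\mathrm{TV}_{\rm bg}(f_n)\to0$. ∎

## 6 Conclusion

In the model studied here, the noise in a natural saliency map is sampling error. It is too small to affect predictions on clean data, but it is spread over all pixels. An $\ell_\infty$-adversary can cancel this error, and the network then has almost no incentive to fit it. For smoothed networks, the number of samples needed for a sparse map drops from $d^2$ to $d$. The optimal exponent for the exact ReLU remains open, as do objects whose position ranges over the whole image.

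# Supplementary material

We use standard tools from Vershynin (2018): Bernstein's inequality, symmetrization and contraction, the VC law of large numbers, Maurey's empirical method and Dudley's integral. We also use that all singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

## A The Oracle Problem

From here through Appendix E.1, we assume $n\gg d\log d$ and condition on $(U_i,Y_i)_{i\le n}$. Put $K_i=U_i+[-\varepsilon,\varepsilon]^s$. W.h.p., the following hold:

- all $K_i$ lie in the centered ball of radius $R=C\sqrt{\log d}$;
- each label has frequency at least $c$, and $\frac1n\sum_i|U_i|^2\le C$;
- the empirical law of $U$ is within Wasserstein-1 distance $n^{-c}$ of its true law (Fournier and Guillin, 2015).

The matrix $\mathbf Z$ with rows $Z_i$ remains standard Gaussian, so $\|\mathbf Z\|_{\rm op}\le3\sqrt n$ w.h.p.

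Let $\psi(t)=\mathbb E(t+\tau\xi_1)_+$. For $\tau=0$ we set $\psi'=1_{(0,\infty)}$. By homogeneity, every network has a normalized form
$$f_\theta(u,z)=b_0+\sum_ja_j\psi(p_j\cdot u+v_j\cdot z+b_j),\qquad w_j=(p_j,v_j),\quad|w_j|=1.$$
Its original weight decay is at least $\sum_j|a_j|$, and equality can be reached by rescaling. If $\mathcal L_n(\theta)\le1$, which holds for trained networks, then $\sum_j|a_j|\le1/\lambda$. In that case $f_\theta$ is $1/\lambda$-Lipschitz.

An *oracle network* is a network $h(u)$ of any finite width with all $v_j=0$. Let $[h]$ be the infimum of $\sum_j|a_j|$ over its normalized forms. This is a semi-norm that vanishes on constants. Let $\mathcal L^\circ$ be the infimum of the objective over oracle networks.

An oracle network with objective at most $1$ satisfies $|h(0)|\le C$. To see this, apply $\ell(t)\ge-t$ to the samples whose label differs in sign from $h(0)$.

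**Lemma A.1.** *There are nonnegative measures $\nu_i$ on $K_i$, with masses $q_i\in[e^{-CR},1]$, such that $\mathcal L^\circ=\frac1n\sum_iH(q_i)$ and*
$$\Big|\frac1n\sum_iY_i\int h\,d\nu_i\Big|\le\lambda[h]\quad\text{for every oracle network }h.\tag{1}$$

*Proof.* We have $\ell(t)=\max_{0\le q\le1}(H(q)-qt)$. Hence
$$\mathcal L^\circ=\inf_h\max_\nu\Big\{\frac1n\sum_i\Big(H(\nu_i(K_i))-Y_i\int h\,d\nu_i\Big)+\lambda[h]\Big\},$$
where each $\nu_i$ ranges over the nonnegative measures on $K_i$ of mass at most one. This set is convex and weakly compact. The expression is concave and continuous in $\nu$, and convex in $h$. By Fan's (1953) minimax theorem, we may exchange the infimum and the maximum.

For fixed $\nu$, the infimum of the terms involving $h$ is $0$ if (1) holds and $-\infty$ otherwise. This gives (1) and the formula for $\mathcal L^\circ$.

For the bound on $q_i$, take a minimizing sequence of networks $h$ and put $M_i=\min_{K_i}Y_ih$. By (1), the excess objective of $h$ is at least
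$$\frac1n\sum_i\big(\ell(M_i)+q_iM_i-H(q_i)\big).$$
The $i$-th term is the binary relative entropy of $q_i$ with respect to $1/(1+e^{M_i})$. Hence $1/(1+e^{M_i})\to q_i$. Since $|M_i|\le CR$, the bound follows. ∎

**Lemma A.2.** *Let $\tau>0$. There is a space $\mathcal P$ of polynomials on $\mathbb R^s$, of dimension $r\le C\log^sd$, with the following property. For all $|p|\le1$ and $b\in\mathbb R$, both $\psi(p\cdot u+b)$ and $\psi'(p\cdot u+b)$ are within $n^{-3}$ of $\mathcal P$, uniformly on $\{|u|\le R\}$.*

*Proof.* The function $\psi''$ is the density of $\mathcal N(0,\tau^2)$. Fourier inversion gives $\|\psi^{(j+2)}\|_\infty\le\tau^{-j-1}\sqrt{j!}$. On $[b-R,b+R]$, the Taylor polynomials of degree $k$ of $\psi$ and $\psi'$ at $b$ therefore have error at most
$$(R/\tau)^{k+1}\big/\sqrt{(k+1)!}.$$
This is below $n^{-3}$ for some $k\le C\log d$. Take for $\mathcal P$ the polynomials of degree at most $k$. ∎

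**Lemma A.3.** *Put $\zeta=Cn^{-2}$ if $\tau>0$, and $\zeta=C\sqrt{\log d/n}$ if $\tau=0$. Some oracle network $h_n$ of width at most $n$ has objective at most $\mathcal L^\circ+\zeta/2$. Consequently, $\mathcal L_n(\theta_n)\le\mathcal L^\circ+\zeta$.*

*Proof.* Start from an oracle network $h$ with objective at most $\mathcal L^\circ+n^{-2}$, and put $Q=\sum_j|a_j|\le1/\lambda$.

Let $\tau>0$. Replace each neuron by its polynomial from Lemma A.2. By Carathéodory's theorem, the resulting sum can be written with $r+1$ of these polynomials without increasing $\sum_j|a_j|$. The corresponding network is within $2Qn^{-3}$ of $h$ on $\{|u|\le R\}$.

Let $\tau=0$. Sample $n$ neurons with probabilities $|a_j|/Q$, give them weights $\operatorname{sign}(a_j)Q/n$, and match the value at $0$. By symmetrization and contraction, the expected uniform error on $\{|u|\le R\}$ is at most $4QR/\sqrt n$.

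In both cases the claim follows because $\ell$ is $1$-Lipschitz. ∎

## B Dual Certificates for the Full Problem

For a unit vector $w=(p,v)$, a bias $b$ and a matrix $\mathbf M$ with rows $M_i\in\mathbb R^{d-s}$, define
$$g_i(t)=Y_i\int\psi(p\cdot u+b+t)\,d\nu_i(u),\qquad\Psi_{\mathbf M}(w,b)=\frac1n\sum_ig_i(v\cdot M_i).$$
Call $\mathbf M$ *admissible* if all entries of $\mathbf M-\mathbf Z$ lie in $[-\varepsilon,\varepsilon]$.

For admissible $\mathbf M$, the $i$-th adversarial loss is at least $H(q_i)-Y_i\int f_\theta(u,M_i)\,d\nu_i$. Applying (1) to constants gives $\sum_iY_iq_i=0$. Therefore
$$\begin{aligned}\mathcal L_n(\theta)-\mathcal L^\circ&\ge\lambda\sum_j|a_j|-\frac1n\sum_iY_i\int f_\theta(u,M_i)\,d\nu_i\\&=\sum_j\big(\lambda|a_j|-a_j\Psi_{\mathbf M}(w_j,b_j)\big).\end{aligned}\tag{2}$$

For every $t$, the function $u\mapsto\psi(p\cdot u+b+t)$ is an average of oracle neurons with weight $p$ and a Gaussian bias of variance $\tau^2|v|^2$. So (1) gives $|\frac1n\sum_ig_i(t)|\le\lambda|p|$. The variables $v\cdot Z_i$ all have the same law, and hence
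$$|\mathbb E\Psi_{\mathbf Z}(w,b)|\le\lambda|p|\le\lambda\big(1-|v|^2/2\big).\tag{3}$$

Each $g_i$ is $1$-Lipschitz. If $\tau>0$, we separate its linear part:
$$\gamma_i=g_i'(0)\in[-1,1],\qquad\tilde g_i(t)=g_i(t)-g_i(0)-\gamma_it.$$
Then $|\tilde g_i'(t)|\le C|t|$, and
$$\Psi_{\mathbf M}-\mathbb E\Psi_{\mathbf Z}=\frac1n\,v\cdot\mathbf M^\top\gamma+\frac1n\sum_i\big(\tilde g_i(v\cdot M_i)-\mathbb E\tilde g_i(v\cdot Z_i)\big).\tag{4}$$

**Lemma B.1.** *Put $\rho_0=C\sqrt{d\log d/n}$. W.h.p., for all unit $w$ and all $b$,*
$$|\Psi_{\mathbf Z}-\mathbb E\Psi_{\mathbf Z}|\le\rho_0|v|+n^{-3}.\tag{5}$$
*If $\tau>0$, then also*
$$\Big|\frac1n\sum_i\big(\tilde g_i(v\cdot Z_i)-\mathbb E\tilde g_i(v\cdot Z_i)\big)\Big|\le\rho_0|v|^2+n^{-3}.\tag{6}$$

*Proof.* Fix $(w,b)$. The summands in (5) are independent and sub-Gaussian with norm at most $C|v|$. Those in (6) are independent and sub-exponential with norm at most $C|v|^2$. So both bounds hold, without the term $n^{-3}$, except with probability $e^{-C'd\log d}$. The constant $C'$ can be made as large as we wish by enlarging $\rho_0$.

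Take a union bound over an $n^{-5}$-net of $\{|w|=1,\,|b|\le n\}$, which has $e^{O(d\log d)}$ points. W.h.p. $\max_i|Z_i|\le2\sqrt d$. Both sides of each inequality are then $O(n)$-Lipschitz in $(w,b)$, which extends the bounds to all $|b|\le n$.

On each half-line of $\{|t|\ge n/2\}$, the function $\psi$ is affine up to an error $e^{-cn^2}$ in $C^1$. For $|b|>n$, the left-hand sides therefore differ from their values at $b=\pm n$ by $o(n^{-3})$. ∎

For a trained network in normalized form, put
$$N=\sum_j|a_j||v_j|,\qquad T=\sum_j|a_j||v_j|^2 .$$
Then $\sup_x|\nabla_zf_n(x)|\le N$, and $N^2\le T/\lambda$ by the Cauchy–Schwarz inequality.

**Lemma B.2.** *Suppose that some admissible $\mathbf M$ satisfies*
$$|\Psi_{\mathbf M}(w,b)|\le\lambda\big(1-|v|^2/4\big)+\rho|v|+n^{-3}$$
*for all unit $w$ and all $b$. Then every trained network has $N^2+T\le C(\rho^2+\zeta)$.*

*Proof.* Use (2), Lemma A.3 and the inequality $\rho|v|\le\lambda|v|^2/8+2\rho^2/\lambda$. They give
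$$\zeta\ge\frac\lambda8T-\Big(\frac{2\rho^2}\lambda+n^{-3}\Big)\sum_j|a_j|.\qquad∎$$

**Proof of Proposition 5.1.** By (3) and (5), Lemma B.2 applies with $\mathbf M=\mathbf Z$. Thus
$$N^2+T\le C(\rho_0^2+\zeta).\tag{7}$$
This proves the first claim and shows that $N\to0$.

For the second claim, Assumption 1 and the law of large numbers provide $c_0>0$ such that w.h.p. $\mathcal L^\circ+\zeta\le H_Y-4c_0$. Also w.h.p., every constant has empirical risk at least $H_Y-c_0$. Since $\ell$ is $1$-Lipschitz,
$$\frac1n\sum_i|f_n(X_i)-f_n(0)|\ge3c_0 .$$
We have $|f_n(u,z)-f_n(u,0)|\le\sum_j|a_j||v_j\cdot z|$. Both the empirical and the Gaussian mean of the right-hand side are at most $3N$. Together with the Wasserstein bound, this gives
$$\mathbb E_X|f_n(U,Z)-f_n(0,Z)|\ge2c_0.$$

Next, every $1/\lambda$-Lipschitz function $h$ on $\mathbb R^s$ satisfies
$$\mathbb E|h(U)-h(0)|\le c_0+C\,\mathbb E|\nabla h(U)|.$$
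Otherwise there would be such functions $h_k$ with $h_k(0)=0$, $\mathbb E|h_k(U)|\ge c_0$ and $\mathbb E|\nabla h_k(U)|\to0$. A subsequence converges locally uniformly. Its limit has zero gradient because $U$ has a positive continuous density. So the limit is zero, which contradicts dominated convergence.

Applying this inequality to $h=f_n(\cdot,Z)$ and averaging over $Z$ gives $\mathrm{TV}_{\rm obj}(f_n)\ge c_0/C$. ∎

The second part used only the bound on the objective and $N\to0$. It therefore also gives $\mathrm{TV}_{\rm obj}(h_n)\ge c$.

## C Balancing the Background

**Lemma C.1.** *Let $E\subset\mathbb R^n$ be a subspace of dimension at most $r$, and let $0<\vartheta<1$. There is a symmetric matrix $0\preceq P\preceq I$ of rank at most $r$, with all $P_{ii}\le\vartheta$, such that*
$$|(I-P)e|^2\le\Big(1+\frac{r\log(n+1)}\vartheta\Big)\|e\|_\infty^2\qquad\text{for all }e\in E.$$

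*Proof.* Let the columns of $\mathbf E$ be an orthonormal basis of $E$, and denote its rows by $x_i$. For $J\subset\{1,\dots,n\}$, let $\mathbf E_J$ be $\mathbf E$ with the rows outside $J$ set to zero. Put
$$B_J=n^{-1}I+\mathbf E_J^\top\mathbf E_J.$$

Start with all indices in $J$. As long as some $i\in J$ has $x_i^\top B_J^{-1}x_i>\vartheta$, remove it. Each removal multiplies $\det B_J$ by $1-x_i^\top B_J^{-1}x_i<e^{-\vartheta}$. We always have $n^{-1}I\preceq B_J\preceq(1+n^{-1})I$. Hence at most $r\log(n+1)/\vartheta$ indices are removed.

For the final $J$, set $P=\mathbf E_JB_J^{-1}\mathbf E_J^\top$. The claims on its spectrum, rank and diagonal are immediate. For $e=\mathbf Ey$ we have
$$(I-P)e=e\,1_{J^c}+n^{-1}\mathbf E_JB_J^{-1}y.$$
The two terms have disjoint supports. The first has squared norm at most $|J^c|\,\|e\|_\infty^2$. The second has squared norm at most
$$n^{-2}y^\top B_J^{-1}y\le|y|^2/n\le\|e\|_\infty^2.\qquad∎$$

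**Lemma C.2.** *Let $\tau>0$ and $0<\eta\le1$. There is a matrix $0\preceq P\preceq I$, not depending on $\mathbf Z$, such that w.h.p.:*

1. *all entries of $P\mathbf Z$ lie in $[-\eta,\eta]$;*
2. *$\|P\mathbf Z\|_{\rm op}\le3\sqrt d$;*
3. *for all unit $w$ and all $b$, the vector $\gamma=\gamma(w,b)$ satisfies*
$$\frac1n\big|\mathbf Z^\top(I-P)\gamma\big|\le\rho(\eta):=C(\log d)^{1+s/2}\frac{\sqrt d}{\eta n}.$$

*Proof.* Apply Lemma C.1 with $\vartheta=\eta^2/(C\log d)$ to
$$E=\Big\{\Big(Y_i\int\pi\,d\nu_i\Big)_{i\le n}:\pi\in\mathcal P\Big\}.$$
An entry in row $i$ of $P\mathbf Z$ is a centered Gaussian of variance $(P^2)_{ii}\le\vartheta$. A union bound gives the first claim.

The subspace $F=(I-P)E+\operatorname{range}P$ has dimension at most $2r\le d$ and does not depend on $\mathbf Z$. Thus w.h.p. $|\mathbf Z^\top y|\le3\sqrt d\,|y|$ for all $y\in F$. This gives the second claim.

By Lemma A.2, every $\gamma$ can be written as $e+e'$ with $e\in E$, $\|e\|_\infty\le2$ and $\|e'\|_\infty\le n^{-3}$. Therefore
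$$|\mathbf Z^\top(I-P)\gamma|\le6\sqrt d\,\Big(1+\frac{r\log(n+1)}\vartheta\Big)^{1/2}+3n^{-2}.$$
Since $r\le C\log^sd$, the third claim follows. ∎

**Proof of Theorem 2(a).** Take $\eta=\varepsilon$ in Lemma C.2. Then $\mathbf M=(I-P)\mathbf Z$ is admissible, and the linear term in (4) is at most $\rho(\varepsilon)|v|$ in absolute value.

This attack changes the nonlinear term very little. By $|\tilde g_i'(t)|\le C|t|$ and the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\big|\tilde g_i(v\cdot M_i)-\tilde g_i(v\cdot Z_i)\big|\le\frac Cn|P\mathbf Zv|\,\big(|\mathbf Zv|+|\mathbf Mv|\big)\le C\sqrt{d/n}\,|v|^2 .$$
Combining this with (3), (4) and (6) gives
$$|\Psi_{\mathbf M}(w,b)|\le\lambda\big(1-|v|^2/2\big)+\rho(\varepsilon)|v|+C\rho_0|v|^2+n^{-3}.$$
For large $d$ we have $C\rho_0\le\lambda/4$. Since $\zeta=Cn^{-2}$, Lemma B.2 yields $N\le C\rho(\varepsilon)$. Finally, $\|\nabla_zf_n(x)\|_1\le\sqrt d\,N$ for every $x$. ∎

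## D The Exact ReLU

For $\tau=0$ the vectors $\gamma$ need not lie near a subspace of small dimension. Instead, we attack the trained network along the sign of its own gradient.

**Proof of Theorem 2(b).** Put $\Gamma=d\log^2d/n$. The hypotheses give $\varepsilon^2\le1/d\le\Gamma$ and $\rho_0^2+\zeta\le C\Gamma$. By (7), $N^2+T\le C\Gamma$.

*Step 1: the training points.* Let $M_i=Z_i+\delta_i$ with $\delta_i=-\varepsilon Y_i\operatorname{sign}\nabla_zf_n(X_i)$. For $u\in K_i$,
$$Y_if_n(u,M_i)\le Y_if_n(u,Z_i)-\varepsilon\|\nabla_zf_n(X_i)\|_1+e_i,\tag{8}$$
where
$$e_i=\varepsilon\sum_j|a_j|\,\|v_j\|_1\,1\big\{|w_j\cdot X_i+b_j|\le\varepsilon\|w_j\|_1\big\}.$$
Indeed, a neuron whose indicator vanishes is affine on the attack cube. For any other neuron, both its increment and its linearized increment lie between $0$ and $v_j\cdot\delta_i$.

For unit $w$, the density of $w\cdot X$ is at most $1$. Slabs have VC dimension $O(d)$. So w.h.p., every slab of width $t$ contains at most a fraction $t+C\sqrt{d/n}$ of the sample. Using $\|w_j\|_1\le\sqrt s+\sqrt d\,|v_j|$, we obtain
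$$\frac1n\sum_ie_i\le C\varepsilon\sqrt d\,\Big(\varepsilon N+\varepsilon\sqrt d\,T+N\sqrt{d/n}\Big)\le C\Gamma .$$

Insert (8) into (2), and bound $\Psi_{\mathbf Z}$ by (3) and (5). This gives
$$\frac\varepsilon n\sum_iq_i\|\nabla_zf_n(X_i)\|_1\le\zeta+\rho_0N+Cn^{-3}+C\Gamma\le C\Gamma .$$
By Lemma A.1, $q_i\ge e^{-CR}=d^{-o(1)}$. Hence the empirical mean of $\|\nabla_zf_n\|_1$ is at most $d^{o(1)}\Gamma/\varepsilon$.

*Step 2: fresh inputs.* We may assume $N>0$. The field $\nabla_zf_n/N$ lies in the convex hull of
$$\mathcal D=\{y\,1_{\mathcal O}:\ |y|\le1,\ \mathcal O\text{ an open half-space}\}.$$
In the empirical $L^2$ space of vector fields, $\mathcal D$ lies in the unit ball and has $\eta$-covering number at most $(C/\eta)^{Cd}$. By Maurey's method, its convex hull has metric entropy at most $Cd\,\eta^{-2}\log(C/\eta)$.

The map $y\mapsto\|y\|_1/\sqrt d$ is $1$-Lipschitz. Apply symmetrization, Dudley's integral truncated at $n^{-1/2}$, and the bounded differences inequality. W.h.p., uniformly over networks, the empirical and population means of $\|\nabla_zf_n\|_1$ then differ by at most
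$$C\sqrt d\,N\sqrt{d\log^3d/n}\le C\,\Gamma\log d/\varepsilon .$$
Adding the two bounds completes the proof. ∎

## E Lower Bounds

### E.1 Small budgets

**Proof of Theorem 2(c).** Since $\tau>0$, inequality (7) reads $N^2+T\le Cd\log d/n$. This gives the upper bound. For the lower bound, we show that using the background lowers the objective by $cd/n$, and that such a gain requires a large gradient.

*Step 1: the gain.* Let $h_n$ be as in Lemma A.3, chosen without reference to $\mathbf Z$. Put $\ell_i(u)=\ell(Y_ih_n(u))$. The first and second derivatives of $h_n$ and $\ell_i$ are bounded by $C$.

We know that $\mathrm{TV}_{\rm obj}(h_n)\ge c$. By the Wasserstein bound, a fraction $c$ of the samples have both $|\nabla h_n(U_i)|\ge c$ and $|U_i|\le C$. At these samples $|h_n(U_i)|\le C$, so $|\nabla\ell_i(U_i)|\ge c$. Thus for some coordinate, say the first,
$$\frac1n\sum_i\big(\partial_1\ell_i(U_i)\big)^2\ge c.$$
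The Gaussian vector $y=\frac1n\sum_i\partial_1\ell_i(U_i)Z_i$ therefore has $|y|\ge c\sqrt{d/n}$ w.h.p.

Put $e=-y/|y|$, and for $0<\alpha\le1$ define
$$f(u,z)=h_n(u_1\cos\alpha+(e\cdot z)\sin\alpha,\,u_2,\dots,u_s).$$
This network is a rotation of $h_n$, so it has the same width and weight decay. On the attack cube around $X_i$, Taylor's formula and $\varepsilon\sqrt d\le1$ give
$$\begin{aligned}\ell(Y_if(u,z))\le{}&\ell_i(u)+\partial_1\ell_i(U_i)\,(e\cdot Z_i)\sin\alpha+C\alpha\varepsilon\big(\sqrt d+|e\cdot Z_i|\big)\\&+C\alpha^2\big(1+|U_i|^2+|e\cdot Z_i|^2\big).\end{aligned}$$
Maximize over the cube and average over $i$. The objective of $f$ is at most
$$\mathcal L^\circ+\zeta-c\alpha\sqrt{d/n}+C\alpha\varepsilon\sqrt d+C\alpha^2 .$$
Take $\alpha$ to be a small multiple of $\sqrt{d/n}$. Since $\varepsilon\ll n^{-1/2}$, every trained network satisfies
$$\mathcal L_n(\theta_n)\le\mathcal L^\circ-cd/n.\tag{9}$$

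*Step 2: the gradient.* Define the linear functional
$$\Lambda(\mathbf M)=\frac1n\sum_ja_j\,v_j\cdot\mathbf M^\top\gamma(w_j,b_j)=\frac1n\sum_iY_i\int\nabla_zf_n(u,0)\cdot M_i\,d\nu_i(u).$$
By (2), (3), (4) and (6), we have $\mathcal L_n(\theta_n)-\mathcal L^\circ\ge-\Lambda(\mathbf Z)-Cn^{-3}$. With (9), this gives $\Lambda(\mathbf Z)\ge cd/n$.

Apply Lemma C.2 with $\eta=(\log d)^{2+s/2}/\sqrt n$. Then
$$|\Lambda((I-P)\mathbf Z)|\le\rho(\eta)N=o(d/n),$$
so $\Lambda(P\mathbf Z)\ge cd/n$. The entries of $P\mathbf Z$ are bounded by $\eta$, and therefore
$$\frac1n\sum_i\int\|\nabla_zf_n(u,0)\|_1\,d\nu_i(u)\ge\frac{cd}{\eta n}.\tag{10}$$

The integrand is $C\sqrt d\,N$-Lipschitz in $u$. Moreover,
$$\mathbb E_X\|\nabla_zf_n(U,Z)-\nabla_zf_n(U,0)\|_1\le C\sqrt d\,T.$$
Since $q_i\le1$, the Wasserstein bound shows that the left-hand side of (10) is at most
$$\mathrm{TV}_{\rm bg}(f_n)+C\sqrt d\,\big(N(\varepsilon+n^{-c})+T\big).$$
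For $n\ge d^{1+\kappa}$, the last term is $o(d/(\eta n))$. This proves the lower bound. ∎

### E.2 Equivariant methods

**Proof of Theorem 3.** Put $d'=d-s$ and $\eta=2K/\sqrt{d'}$. We may assume that $d'\ge s$ and $\eta\le1/16$, since the claim is otherwise trivial.

The law of the data is invariant under rotations of the background. Given $S_u$ and $|S_z|$, the direction of $S_z$ is therefore uniform. Hence $\|S_z\|_1\ge\frac12\sqrt{d'}\,|S_z|$, except with probability $Ce^{-cd}$. Let $L=\mathbb R^s\times\{0\}$ and $\hat S=S/|S|$. It suffices to bound
$$\pi=\mathbb P\big(S\ne0,\ \operatorname{dist}(\hat S,L)<\eta\big).$$

Choose $\alpha\le\pi/4$ with $\tan\alpha=16\eta$ (in this sentence only, $\pi$ is the usual constant). Let $W$ be a uniformly random $d'\times s$ matrix with orthonormal columns. Let $O_W$ be an orthogonal map with $O_W(u,0)=(u\cos\alpha,Wu\sin\alpha)$. Consider the event
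$$\mathcal E=\{S\ne0,\ \operatorname{dist}(\hat S,O_WL)<\eta\}$$
under two laws. Under $\mathbb P_1$, all $n+1$ inputs are rotated by $O_W$. Under $\mathbb P_0$, they are not rotated and $W$ is independent of them.

By equivariance, $\mathbb P_1(\mathcal E)=\pi$. The noise is rotation invariant, and $|O_W(A,0)-(A,0)|\le\alpha|A|$. Convexity of relative entropy gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12(n+1)\alpha^2\,\mathbb E|A|^2\le Cn\eta^2 .$$

On $\mathcal E$, some $u$ satisfies $|\hat S-O_W(u,0)|<\eta$. It follows that
$$|\hat S_u|\ge\frac{1-\eta}{\sqrt2}-\eta\ge\frac12,\qquad|\hat S_z-16\eta\,W\hat S_u|<2\eta .$$
So the unit vector $W\hat S_u/|\hat S_u|$ lies within distance $1/4$ of a point determined by $S$. Under $\mathbb P_0$, this vector is uniform on the sphere given $S$. Hence $\mathbb P_0(\mathcal E)\le e^{-cd}$.

Fano's inequality states that
$$\mathbb P_1(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2 .$$
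We conclude that $\pi\le C(n\eta^2+1)/d\le CK^2(n+d)/d^2$. ∎

### E.3 Robust memorization

**Proof of Proposition 5.2.** Since $n\ll d$, w.h.p. the least singular value of $\mathbf Z$ is at least $\sqrt d/2$. The matrix $B=(\mathbf Z\mathbf Z^\top)^{-1}\mathbf Z$ then has norm at most $2/\sqrt d$, and $BZ_i$ is the $i$-th standard basis vector. For $y=\pm1$, let $B_y$ consist of the $n_y$ rows with label $y$. We omit a label if $n_y=0$.

Let $O_y$ be an $n_y\times n_y$ orthogonal matrix with entries bounded by $\sqrt{2/n_y}$, such as the discrete cosine transform. Each column has $\ell_1$-norm at least $\sqrt{n_y/2}$. After changing the signs of columns, the positive entries of each column sum to at least $\sqrt{n_y/8}$. Define a ReLU network with $n$ neurons by
$$F(u,z)=\sum_{y=\pm1}\frac y{\sqrt{n_y}}\sum_{k=1}^{n_y}\big((O_yB_yz)_k\big)_+ .$$

Then $Y_iF(X_i)\ge1/\sqrt8$ for every $i$. As a function of $Bz$, the network is $\sqrt2$-Lipschitz, and an attack moves $Bz$ by at most $2\varepsilon\le1/10$. So $F$ has margin at least $0.21$ on every attack cube.

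After rescaling, the weight decay of $F$ is at most $3\sqrt{n/d}$. Smoothing its neurons changes its values by at most the same amount, so the margin remains at least $0.2$ for large $d$.

Multiplying the output by $(d/n)^{1/4}$ and rescaling again gives a network whose adversarial loss and weight decay both tend to zero. Hence $\mathcal L_n(\theta_n)\to0$, and
$$\sup_x|\nabla f_n(x)|\le R_{WD}(\theta_n)\le\mathcal L_n(\theta_n)/\lambda\to0.\qquad∎$$
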